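# Beating the Greedy Ratio for Batch Expected Hypervolume Improvement Is Hard with Three Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch multi-objective Bayesian optimization commonly maximizes the multi-point expected hypervolume improvement (qEHVI) by adding one point at a time, which guarantees a fraction $1-1/e$ of the optimum. One might expect better algorithms when there are few objectives. For a single point, EHVI is an ordinary hypervolume improvement, and hypervolume subset selection has an approximation scheme in every fixed dimension.

We study selection from a finite candidate set, with the batch size part of the input. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm achieves the ratio $1-1/e+\epsilon$ for (1) qEHVI with any fixed number $m\ge3$ of independent Gaussian objectives; (2) its noisy version qNEHVI with any fixed $m\ge2$; or (3) the deterministic hypervolume improvement over a given front with any fixed $m\ge4$. The last threshold is sharp, because an approximation scheme exists for $m\le3$. All three lower bounds come from one randomized embedding of maximum coverage into the plane. Noiseless qEHVI with two objectives remains open.

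## Introduction

When several expensive experiments can run in parallel, multi-objective Bayesian optimization must choose a batch of $q$ designs in each round. A standard criterion is qEHVI, the expected hypervolume that the batch adds to the current front under a Gaussian process (GP) model (Daulton, Balandat, and Bakshy 2020). Its variant qNEHVI also treats the front as uncertain (Daulton, Balandat, and Bakshy 2021). Other methods predict or sample the objective vectors and maximize the plain hypervolume improvement, HVI (Bradford, Schweidtmann, and Lapkin 2018).

Deng et al. (2025) studied how to evaluate such criteria. They showed that a change of coordinates turns EHVI into a single HVI, and that qEHVI is a signed sum of $2^q-1$ of them. They also gave hardness results for evaluation when the number $m$ of objectives grows.

The purpose of evaluating a criterion is to maximize it, and in applications $m$ is small. The usual method is sequential greedy selection, whose ratio $1-1/e$ follows from submodularity. That argument uses neither the Gaussian model nor the low dimension. Low dimension does help in the simplest case: choosing $q$ known vectors of maximum hypervolume (HV) has a polynomial-time approximation scheme (PTAS) for every fixed $m$ (Bringmann, Cabello, and Emmerich 2017). Since EHVI is a hypervolume quantity, it is natural to ask whether batch selection inherits any of this advantage.

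We show that, in the worst case, it inherits none once $m\ge3$. Table 1 gives the resulting picture.

| Criterion | $m=2$ | $m=3$ | fixed $m\ge4$ |
|---|---|---|---|
| HV (no front) | exact (Kuhn et al. 2016) | PTAS (Bringmann et al. 2017) | PTAS (Bringmann et al. 2017) |
| HVI | PTAS (Proposition 1) | PTAS (Proposition 1) | **hard** (Theorem 4) |
| qEHVI | open | **hard** (Theorem 2) | **hard** (Theorem 2) |
| qNEHVI | **hard** (Theorem 3) | **hard** (Theorem 3) | **hard** (Theorem 3) |

Table 1: Approximability of batch selection from a finite set. "Hard" means that no polynomial-time algorithm has a constant ratio above $1-1/e$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

Our results are the following.

- We embed the hard instances of maximum coverage into a problem about prefixes of two strings, with arbitrarily small loss (**Theorem 1**). This step removes the need for many objectives.
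- We realize that problem as a qEHVI with three independent objectives (**Theorem 2**). The instances use squared-exponential kernels, and the size of the front depends only on the desired accuracy.
- We realize it as a qNEHVI with two objectives and as an HVI with four (**Theorems 3–4**). This determines the best constant ratio for HVI in every fixed dimension (**Corollary 2**).

The lower bounds also cover larger batches. With $\gamma q$ points, the greedy guarantee of $1-e^{-\gamma}$ times the best $q$-point value cannot be improved under the same assumption.

## Background

### Batch Selection

All objectives are maximized, and the reference point is $\mathbf 0$. Vector inequalities are coordinatewise, and $\mathbf w>\mathbf c$ is strict in every coordinate. For finite $A,Y\subset\mathbb R^m$, let

$$\Psi(A)=\{\mathbf w\ge\mathbf 0:\ \mathbf w\not\le\mathbf a\text{ for all }\mathbf a\in A\}.$$

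Then $\mathrm{HVI}(Y,A)$ is the volume of the points of $\Psi(A)$ that lie below some $\mathbf y\in Y$.

**Definition 1** (Batch selection). *An instance consists of a finite candidate set $X$, a batch size $q$, vectors $\mathbf y(x)\in\mathbb R^m$ for $x\in X$, and a finite baseline $A\subset\mathbb R^m$. All these vectors are jointly Gaussian, possibly degenerate, and different objectives are independent. Put*

$$F(S)=\mathbb E\big[\mathrm{HVI}(\{\mathbf y(x)\}_{x\in S},A)\big],\qquad \mathrm{OPT}=\max_{S\subseteq X,\ |S|\le q}F(S).$$

*The function $F$ is* qNEHVI *in general,* qEHVI *if $A$ is deterministic, and* HVI *if all vectors are deterministic.*

Let $\nu$ be the product of the underlying probability measure and Lebesgue measure on $\mathbb R^m$. Then

$$F(S)=\nu\{\mathbf w\in\Psi(A)\text{ and }\mathbf w\le\mathbf y(x)\text{ for some }x\in S\}.\tag{1}$$

Thus $F$ is monotone and submodular. Given its values, $\lceil\gamma q\rceil$ greedy steps achieve at least $(1-e^{-\gamma})\mathrm{OPT}$ (Nemhauser, Wolsey, and Fisher 1978).

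**Definition 2** (Greedy-hard). *A class of instances is greedy-hard if the following holds for all fixed rational $\gamma,\epsilon>0$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no randomized polynomial-time algorithm returns, on every instance and with probability at least $2/3$, a set $S$ with*

$$|S|\le\lceil\gamma q\rceil\quad\text{and}\quad F(S)\ge(1-e^{-\gamma}+\epsilon)\,\mathrm{OPT}.$$

The case $\gamma=1$ is the usual approximation problem.

### Related Works

Wilson, Hutter, and Deisenroth (2018) used submodularity to justify greedy batch construction. Daulton, Balandat, and Bakshy (2020, 2021) obtained the ratio $1-1/e$ for qEHVI and qNEHVI, and recent batch methods still rely on this guarantee (Sheikh 2026). For one objective and independent, explicitly given discrete distributions, the expected maximum has a PTAS (Mehta et al. 2020).

Exact HV subset selection is NP-hard for $m=3$ (Bringmann, Cabello, and Emmerich 2017), as is its analogue for the integral R2 indicator (Emmerich 2026). Wycoff (2026) proves hardness of single-point acquisition over a high-dimensional cube. None of these results gives a tight ratio.

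Feige (1998) proved that $1-1/e$ is optimal for maximum coverage by arbitrary sets. For geometric sets in fixed dimension, several covering problems are APX-hard (Chan and Grant 2014). Badanidiyuru, Kleinberg, and Lee (2012) showed that greedy and local search fail to beat $1-1/e$ for half-spaces in $\mathbb R^4$. Half-spaces in $\mathbb R^3$ admit a PTAS (Chaplick et al. 2018). To our knowledge, no tight lower bound against all polynomial-time algorithms was known for a hypervolume criterion with fixed $m$.

### Two Preliminary Lemmas

A *label cover* instance is a bipartite graph on $U\cup V$ with a map $f_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uv$ if $f_{uv}$ sends the label of $u$ to the label of $v$. For every $\delta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges. This holds for simple graphs that are regular on each side, with degrees and alphabets bounded in terms of $\delta$ (Arora et al. 1998; Raz 1998; Feige 1998).

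The first lemma is Feige's theorem. We include a proof, using his partition gadget, because we need bounded degrees and all budgets at once.

**Lemma 1.** *For every $\epsilon\in(0,1)$ there are constants $D,Q$ for which the following is NP-hard. The input is an indexed family $\mathcal B$ of $D$-element subsets of a universe of size $N\ge2$, with each element in at most $Q$ sets. The task is to distinguish:*

- *Yes: some subfamily partitions the universe.*
- *No: every subfamily $\mathcal R$ covers at most $N(1-e^{-|\mathcal R|D/N}+\epsilon)$ elements.*

*Proof.* Fix an integer $\ell\ge2$. The elements are the tuples $(v,u_1,\dots,u_\ell,\xi)$, where the $u_i$ are neighbors of $v$, with repetition allowed, and $\xi:\Sigma'\to\{1,\dots,\ell\}$. For $u\in U$ and $a\in\Sigma$, the set $B_{u,a}$ contains the tuples in which $v$ is adjacent to $u$ and $u_{\xi(f_{uv}(a))}=u$.

By regularity, all sets have the same bounded size $D=N/|U|$. Each element lies in at most $Q=\ell|\Sigma|$ sets. If a labeling satisfies all edges, the sets $B_{u,a}$ with $a$ the label of $u$ partition the universe.

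Now suppose that the label cover value is at most $\delta$. Given $\mathcal R$, let $R_u=\{a:B_{u,a}\in\mathcal R\}$ and $s=|\mathcal R|/|U|$. We may assume $s\le s_0:=\ln(1/\epsilon)$, since otherwise the claim is trivial. Draw a uniform element and put $J_i=f_{u_iv}(R_{u_i})$. The element is covered exactly when $\xi$ takes the value $i$ somewhere on $J_i$, for some $i$. If the $J_i$ are pairwise disjoint, the probability over $\xi$ that it is uncovered is at least $(1-1/\ell)^{\sum_i|R_{u_i}|}$.

Each $u_i$ is uniform on $U$. So for any $r\ge1$, some $|R_{u_i}|$ exceeds $r$ with probability at most $\ell s_0/r$.

For $i\ne j$, the probability that $J_i\cap J_j\neq\emptyset$ and both lists have size at most $r$ is at most $r^2\delta$. To see this, label each $u$ by a random member of $R_u$. Label each $v$ by projecting a fresh random member of the list of a random neighbor. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least the probability in question divided by $r^2$.

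By Jensen's inequality, the uncovered fraction is therefore at least

$$(1-1/\ell)^{\ell s}-\ell s_0/r-\ell^2r^2\delta .$$

Choosing $\ell$, then $r$, then $\delta$ makes this at least $e^{-s}-\epsilon$ for all $s\le s_0$. □

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The standardized expected improvement is

$$\psi(z)=\mathbb E_{G\sim\mathcal N(0,1)}(G-z)_+=\phi(z)\int_0^\infty s\,e^{-zs-s^2/2}\,\mathrm ds .$$

The integral decreases in $z$, and $1-s^2/2\le e^{-s^2/2}\le1$. Hence

$$\frac{\psi(z')}{\psi(z)}\le e^{-(z'^2-z^2)/2}\quad(z'\ge z),\qquad\quad \frac{\phi(z)}{4z^2}\le\psi(z)\le\frac{\phi(z)}{z^2}\quad(z\ge2).\tag{2}$$

For $z\ge1$, the slope of $\ln\psi$ is $O(z)$, and quadrature gives $\ln\psi(z)$ within $\eta$ in time polynomial in $z$ and $1/\eta$. We can therefore solve equations in $\psi$ to inverse-polynomial relative accuracy by bisection.

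The second lemma says when two expected improvements overlap. The relevant scale is familiar from Gaussian extreme value theory (Hüsler and Reiss 1989).

**Lemma 2.** *Let $Y,Y'$ be jointly Gaussian standard normal variables with $\mathbb E(Y-Y')^2=d^2$, where $0\le d\le1$. For $z\ge2$,*

$$1-6zd\ \le\ \frac{\mathbb E(\min\{Y,Y'\}-z)_+}{\psi(z)}\ \le\ e^{-z^2d^2/8}.$$

*Proof.* The minimum is at most $(Y+Y')/2$, which has variance $a^2=1-d^2/4$. So the numerator is at most $a\psi(z/a)$. The upper bound follows from (2) and $a^{-2}-1\ge d^2/4$.

For the lower bound we may assume $zd\le1$. Write $Y'=(1-d^2/2)Y+bG$, where $G$ is an independent standard normal variable and $|b|\le d$. The numerator falls short of $\psi(z)$ by at most

$$\mathbb E\big[|Y-Y'|\,\mathbf 1_{Y>z}\big]\le\tfrac12d^2\phi(z)+d\,\Phi(-z)\le(2z^2d^2+4zd)\,\psi(z)\le6zd\,\psi(z).$$

Here we used $\Phi(-z)\le\phi(z)/z$ and (2). □

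## Maximum Coverage As a Prefix Coverage

This section contains the combinatorial core of the paper.

**Definition 3** (Prefix coverage). *Let $P\subseteq\mathbb Z_N^L\times\mathbb Z_N^L$ and $q=N^{L+1}$. For $1\le t\le L$, the key of $p=(\alpha,\beta)$ in layer $t$ is*

$$\kappa_t(p)=(\alpha_1,\dots,\alpha_t;\ \beta_t,\dots,\beta_L).$$

*Each layer has $q$ possible keys. The coverage of $S\subseteq P$ is*

$$\mathrm{cov}(S)=\frac1{Lq}\sum_{t=1}^L|\kappa_t(S)|.$$

A key consists of a prefix of $\alpha$ and a prefix of the reversal of $\beta$. As $t$ grows, the first becomes longer and the second shorter.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are a constant $L$ and a randomized polynomial-time map from 3-CNF formulas to prefix coverage instances, with $N$ polynomially bounded and $q\ge1/\epsilon$, such that:*

1. *If the formula is satisfiable, some $S$ with $|S|=q$ has $\mathrm{cov}(S)=1$.*
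2. *Otherwise, with probability at least $1-e^{-q}$, every $S\subseteq P$ has $\mathrm{cov}(S)\le1-e^{-|S|/q}+\epsilon$.*

*Proof.* Apply Lemma 1 with $\epsilon/2$ and identify the universe with $\mathbb Z_N$. Set $L=\lceil4DQ^2/\epsilon^2\rceil$, so that $q\ge2^{L+1}\ge1/\epsilon$.

**Construction.** Call the members of $\mathbb Z_N^L$ *cells*. For each layer $t$, cell $C$ and set $B\in\mathcal B$, draw an independent uniform permutation $\pi_{t,C,B}$ of $B$.

A *particle* of $B$ is a triple $(B,b_0,\beta)$ with $b_0\in B$ and $\beta\in\mathbb Z_N^L$. Since $|\mathcal B|D\le QN$, there are at most $Qq$ particles. For each particle and $t=1,\dots,L$, define

$$C_t=(\alpha_1,\dots,\alpha_{t-1},\beta_t,\dots,\beta_L),\qquad b_t=\pi_{t,C_t,B}(b_{t-1}),\qquad\alpha_t=b_t-\beta_t .\tag{3}$$

Let $P$ be the set of resulting pairs $(\alpha,\beta)$. Because $b_t=\alpha_t+\beta_t$, the key $\kappa_t$ and the pair $(C_t,b_t)$ determine each other.

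**Invariant.** For every $B$ and $t$, each of the pairs $(C_t,b_{t-1})$ and $(C_t,b_t)$ maps the particles of $B$ bijectively onto $\mathbb Z_N^L\times B$.

This holds for $(C_1,b_0)=(\beta,b_0)$. Passing from $(C_t,b_{t-1})$ to $(C_t,b_t)$ applies a permutation within each cell. Passing from $(C_t,b_t)$ to $(C_{t+1},b_t)$ replaces the entry $\beta_t$ by $b_t-\beta_t$, which is invertible. The invariant follows by induction.

**Completeness.** Take all particles of the sets in a partition of $\mathbb Z_N$. There are $q$ of them. By the invariant, they take every key exactly once in every layer.

**Soundness.** Fix a set $S$ of particles before drawing the permutations. Let $Z_t$ be the number of keys it takes in layer $t$.

Condition on the permutations of the layers before $t$. They determine $C_t$ and $b_{t-1}$ for all particles. Each cell $C$ then contains exactly $D$ particles of each $B$. Let $\rho_{C,B}$ be the fraction of these that lie in $S$, and let $n_C=D\sum_B\rho_{C,B}$ be the number of particles of $S$ in $C$.

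The key $(C,b)$ receives one particle from each $B\ni b$. That particle is uniform among the $D$ particles of $B$ in $C$, independently for different $B$. So $S$ takes this key with probability

$$1-\prod_{B\ni b}(1-\rho_{C,B}).$$

This is also the probability that $b$ is covered by a random subfamily containing each $B$ independently with probability $\rho_{C,B}$. That subfamily has expected size $n_C/D$. By Lemma 1 and concavity, $S$ takes at most $N(1-e^{-n_C/N}+\epsilon/2)$ keys of $C$ in expectation. Summing over the $N^L$ cells and using concavity again gives

$$\mathbb E[Z_t\mid\text{earlier layers}]\le M:=q\,(1-e^{-|S|/q}+\epsilon/2).\tag{4}$$

We now use the bounded-differences inequality (McDiarmid 1989). If $Z$ is a function of independent variables, and the $i$th variable can change it by at most $c_i$, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2\sum c_i^2/8}$. One permutation of layer $t$ changes $Z_t$ by at most $D$, so here $\sum c_i^2=N^L|\mathcal B|D^2\le DQq$. For $\theta\ge0$, (4) yields

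$$\mathbb E\big[e^{\theta(Z_t-M)}\mid\text{earlier layers}\big]\le e^{\theta^2DQq/8}.$$

Multiply over the layers, apply Markov's inequality and optimize $\theta$:

$$\Pr\Big[\sum_tZ_t>LM+\tfrac12\epsilon Lq\Big]\le\exp\Big(-\frac{\epsilon^2Lq}{2DQ}\Big)\le e^{-2Qq}.$$

There are at most $2^{Qq}$ sets of particles. With probability at least $1-e^{-q}$, none of them exceeds this bound. Every subset of $P$ is the image of a set of particles of the same size, which proves the second claim. □

**Corollary 1.** *Suppose that, for all fixed $L$ and $\epsilon$, every prefix coverage instance can be converted in time polynomial in $N$ into an instance of a given class, with candidates $P$ and batch size $q$, such that for some $W>0$*

$$\Big|\frac{F(S)}{LqW}-\mathrm{cov}(S)\Big|\le\epsilon\qquad\text{for all }S\subseteq P.\tag{5}$$

*Then the class is greedy-hard.*

*Proof.* Suppose that an algorithm achieves the ratio $1-e^{-\gamma}+5\epsilon$. By decreasing $\epsilon$, we may assume that this ratio is at most 1. Run the algorithm on the converted instance from Theorem 1 and compute the coverage of its output.

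For a satisfiable formula, $\mathrm{OPT}\ge(1-\epsilon)LqW$. The coverage is then at least $1-e^{-\gamma}+3\epsilon$ with probability at least $2/3$. For an unsatisfiable formula, it is at most $1-e^{-\gamma-1/q}+\epsilon\le1-e^{-\gamma}+2\epsilon$ with probability at least $1-e^{-q}$. This decides satisfiability with bounded error. □

Two remarks explain the construction.

- Splitting a set into $D$ particles lets a solution buy only the useful parts of that set. It can exploit this in a few layers. It cannot exploit it in most layers, because a solution is described by at most $Qq$ bits while each layer brings fresh randomness.
- Read $\alpha$ and the reversal of $\beta$ as the digits of two coordinates. Keys then become axis-parallel rectangles, so Theorem 1 concerns hitting rectangles in the plane with given points. Such digit rectangles are classical in discrepancy theory and appear in the $\epsilon$-net lower bounds of Pach and Tardos (2013). The use of independent permutations is in the spirit of random graph lifts (Amit and Linial 2002).

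## Prefix Coverage As a Particular qEHVI

**Theorem 2.** *For every fixed $m\ge3$,* qEHVI *is greedy-hard. This holds even if $X\subset[0,1]^m$ and $y_j(\mathbf x)=g_j(x_j)$, where $g_1,\dots,g_m$ are independent zero-mean GPs with kernel $e^{-(s-s')^2/2}$. For a given $\epsilon$ in Definition 2, the size of $A$ can be bounded in terms of $m$ and $\epsilon$ alone.*

The proof uses three ingredients, which also serve in the next section. The first builds a front with prescribed corners.

**Lemma 3.** *For fixed $m$ and a finite nonempty set $\mathcal C\subset(0,H)^m$, one can compute in polynomial time a set $A\subset(0,H]^m$ of at most $(|\mathcal C|+1)^m$ mutually non-dominated points such that*

$$\Psi(A)=\bigcup_{\mathbf c\in\mathcal C}\{\mathbf w>\mathbf c\}\ \cup\ \big([0,\infty)^m\setminus[0,H]^m\big).$$

*Proof.* Form the grid whose values in coordinate $j$ are $H$ and the $c_j$ with $\mathbf c\in\mathcal C$. Among the grid points that are not strictly above any corner, let $A$ be the maximal ones.

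A point strictly above a corner lies below no point of $A$, and neither does a point with a coordinate above $H$. Any other $\mathbf w\ge\mathbf 0$ can be rounded up to the grid. Rounding preserves each inequality $w_j\le c_j$, so the rounded point lies below a point of $A$. □

The second ingredient reduces (5) to estimates for pairs.

**Lemma 4.** *Let $E_{t,p}$, for $1\le t\le L$ and $p\in P$, be measurable sets. Suppose that for all pairs of indices, equal or not,*

$$\Big|\frac{\nu(E_{t,p}\cap E_{t',p'})}{W}-\mathbf 1\big[t=t'\text{ and }\kappa_t(p)=\kappa_t(p')\big]\Big|\le\eta.\tag{6}$$

*Then, for every $S\subseteq P$, the quantity $\nu\big(\bigcup_{t}\bigcup_{p\in S}E_{t,p}\big)/W$ differs from $Lq\,\mathrm{cov}(S)$ by at most $2\eta(L|P|)^2$.*

*Proof.* Choose one representative set for each of the $r=Lq\,\mathrm{cov}(S)\le L|P|$ pairs of a layer and a key taken by $S$. By Bonferroni's inequality, their union has measure between $(r-\eta r^2)W$ and $(r+\eta r)W$. Every other set has measure at most $2\eta W$ outside its representative. □

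The third ingredient encodes the strings as numbers. Let $\omega$ be a large integer, to be chosen polynomial in $N$. From now on, asymptotic constants depend only on $L$ and $m$, and $\omega$ exceeds any required constant of this kind. Put

$$\Lambda=N\omega^2,\qquad h_t=\Lambda^{-t}/\omega,\qquad z_t=1/h_t,\qquad\bar t=L+1-t.$$

Using the digits $0,\dots,N-1$, define

$$x_1(p)=\sum_{i=1}^L\alpha_i\Lambda^{-i},\qquad x_2(p)=\sum_{i=1}^L\beta_{L+1-i}\Lambda^{-i}.$$

The key $\kappa_t(p)$ consists of the first $t$ digits of $x_1(p)$ and the first $\bar t$ digits of $x_2(p)$. The digits after position $i$ contribute at most $\Lambda^{-i}/\omega^2$. Hence any two such numbers $s,s'$ lie in $[0,\omega^{-2}]$ and satisfy

$$|s-s'|\le h_t/\omega\ \text{ if their first $t$ digits agree},\qquad|s-s'|\ge\omega h_t/2\ \text{ otherwise}.\tag{7}$$

For a GP $g$ with the kernel of Theorem 2 and $s,s'\in[0,1]$, we also have

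$$\tfrac12|s-s'|\le\big(\mathbb E(g(s)-g(s'))^2\big)^{1/2}\le|s-s'|.\tag{8}$$

*Proof of Theorem 2.* Place candidate $p$ at $(x_1(p),x_2(p),0,\dots,0)$. Every objective value is standard normal, and the objectives $j\ge3$ are common to all candidates. Put

$$W=\psi(z_L)^2\psi(1)^{m-2},\qquad H=3z_L.$$

By (2), $W\ge e^{-2z_L^2}$ and $\psi(H)\le W/\omega$. We use the $L$ corners

$$\mathbf c^{(t)}=(z_t,\ z_{\bar t},\ \zeta_t,\ 1,\dots,1),$$

where the rational number $\zeta_t\in[1,H)$ is chosen so that

$$\Big|\prod_j\psi\big(c_j^{(t)}\big)-W\Big|\le W/\omega.\tag{9}$$

Exact equality of the product with $W$ requires a value of $\psi(\zeta_t)$ in $[W,\psi(1)]$. So a suitable $\zeta_t$ exists and can be found by bisection. Let $A$ be the front from Lemma 3. It has at most $(L+1)^m$ points.

Define $E_{t,p}=\{\mathbf c^{(t)}<\mathbf w\le\mathbf y(p)\}$. By (1), $F(S)$ differs from $\nu(\bigcup_t\bigcup_{p\in S}E_{t,p})$ only through points outside $[0,H]^m$. These contribute at most

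$$m|P|\,\psi(H)\psi(0)^{m-1}=O(|P|W/\omega).$$

Independence of the objectives gives

$$\nu(E_{t,p}\cap E_{t',p'})=\prod_{j=1}^m\mathbb E\Big(\min\{y_j(p),y_j(p')\}-\max\{c_j^{(t)},c_j^{(t')}\}\Big)_+.\tag{10}$$

We verify (6) in three cases.

*Same layer and same key.* By (7) and (8), Lemma 2 applies to each of the first two factors with $zd\le1/\omega$. The remaining factors equal $\psi(c_j^{(t)})$. By (9), the product is $(1\pm O(1/\omega))W$.

*Same layer and different keys.* One of the first two factors has $zd\ge\omega/4$. By Lemma 2, the product is at most $2We^{-\omega^2/128}$.

*Layers $t<t'$.* The first factor is at most $\psi(z_{t'})$, and every other factor is at most $\psi(c_j^{(t)})$. The product is at most $2W\psi(z_{t'})/\psi(z_t)$, which is $O(W/\omega)$ by (2).

Thus (6) holds with $\eta=O(1/\omega)$. Lemma 4 gives

$$F(S)/W=Lq\,\mathrm{cov}(S)\pm O(|P|^2/\omega)\qquad\text{for all }S\subseteq P.\tag{11}$$

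Take $\omega$ to be a sufficiently large multiple of $\lceil|P|^2/\epsilon\rceil$. Then (5) holds. Since $L$ is fixed and $|P|\le N^{2L}$, the numbers $\omega$, $z_L$ and $H$ are polynomial in $N$, and so is the running time. Corollary 1 completes the proof. □

Several features of this proof deserve mention.

- The construction is best seen in the expected-improvement coordinates of Deng et al. (2025). There the corners define $L$ boxes of nearly equal volume and very different shapes. The factors in (10) are their two-point qMinEI terms. The first two objectives read the two prefixes, and the third equalizes the volumes.
- The difficulty lies in selection rather than evaluation. All candidates have the same EHVI, and (11) estimates the value of any batch by counting keys.
- The instances are specified by a kernel and rational locations. Rational positive definite covariance matrices can be used instead. Replace the covariance matrix of each objective by a rational one that exceeds it by a positive definite matrix with diagonal at most $\tau^2$. This adds independent noise and changes $F$ by $O(|P|\tau)$. Since $\ln(1/W)$ is polynomial in $N$, polynomially many bits suffice.

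## The Noisy and the Deterministic Criteria

An uncertain front can equalize the layers by itself, which saves one objective.

**Theorem 3.** *For every fixed $m\ge2$,* qNEHVI *with independent objectives is greedy-hard.*

*Proof.* Theorem 2 covers $m\ge3$, so let $m=2$. Keep $\mathbf y(p)=(g_1(x_1(p)),g_2(x_2(p)))$, and put

$$\Gamma=z_L^2,\qquad\sigma_t=\Gamma h_t\ge\sqrt\Gamma,\qquad s_t=\sqrt{1+\sigma_t^2},\qquad H=2L\Gamma,\qquad W=e^{-(L+1)\Gamma^2/2}.$$

Again $\psi(H)\le W/\omega$.

**The baseline.** Let $G,G'$ be further independent standard normal variables. For $1\le t\le L$, define

$$\Theta_t=\sigma_t(R_t-G),\qquad\Theta'_t=\sigma_t(R_t-G'),$$

with constants $R_t$ chosen as follows. Writing $r_t=\sigma_tR_t/s_t$, we have

$$V_t:=\mathbb E(y_1(p)-\Theta_t)_+=s_t\psi(r_t).$$

By (2), $\ln V_t=-r_t^2/2\pm O(\ln\Gamma)$ for $r_t\in[\Gamma/2,H]$. Bisection therefore gives a rational $R_t$ with

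$$V_t=(1\pm1/\omega)\,e^{-t\Gamma^2/2},\qquad r_t=\Gamma\sqrt t\pm O(1).$$

Since $R_t^2=r_t^2(1+\sigma_t^{-2})$, also $R_t=\Gamma\sqrt t\pm O(1)$. Set $\Theta_{L+1}=\Theta'_{L+1}=H$ and

$$A=\{(\Theta_i,\Theta'_{L+2-i}):1\le i\le L+1\}.$$

The two objectives are independent.

**Its non-dominated region.** For $2\le t\le L$ we have $R_t-R_{t-1}=\Omega(\Gamma)$, whereas $H/\sigma_t=O(\sqrt\Gamma)$. So $\Theta_t<H$ implies $G>R_{t-1}$, and hence $\Theta_i<0$ for all $i<t$. The same holds for $\Theta'$.

For $\mathbf w\in[0,H]^2$, it follows that

$$\{i:w_1>\Theta_i\}=\{1,\dots,a\},\qquad\{i:w_2>\Theta'_i\}=\{1,\dots,b\}$$

for some $0\le a,b\le L$. The point $\mathbf w$ lies in $\Psi(A)$ exactly when $a+b\ge L+1$. Equivalently, $\mathbf w>(\Theta_t,\Theta'_{\bar t})$ for some $1\le t\le L$. Thus, inside $[0,H]^2$, the region in (1) is the union over $t$ and $p\in S$ of

$$E_{t,p}=\{(\Theta_t,\Theta'_{\bar t})<\mathbf w\le\mathbf y(p)\}.$$

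Each of these sets has measure $V_tV_{\bar t}=(1\pm O(1/\omega))W$.

**Points outside the square.** By (2), the part of $E_{t,p}$ with $w_1<0$ has measure at most

$$\sigma_t\psi(R_t)V_{\bar t}\le V_tV_{\bar t}\,e^{-r_t^2/(2\sigma_t^2)}=O(W/\omega),$$

because $r_t/\sigma_t\ge z_t/2\ge\omega/2$. The part with $w_1>H$ has measure at most $\psi(H)V_{\bar t}\le W/\omega$. The second coordinate is symmetric. Finally, points outside the square contribute at most $2|P|\psi(H)$ to $F(S)$.

**Pairs.** In a common layer $t$, the measure $\nu(E_{t,p}\cap E_{t,p'})$ is a product of two factors. The first is $s_t\,\mathbb E(\min\{Y,Y'\}-r_t)_+$, where

$$Y=\frac{y_1(p)+\sigma_tG}{s_t},\qquad Y'=\frac{y_1(p')+\sigma_tG}{s_t}.$$

The ratio $r_t/s_t$ is within constant factors of $1/h_t$. By (7) and (8), the parameter $zd$ of Lemma 2 is therefore $O(1/\omega)$ if the first $t$ digits of $x_1(p)$ and $x_1(p')$ agree, and $\Omega(\omega)$ otherwise. The second factor behaves in the same way with $\bar t$ and $x_2$.

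For layers $t<t'$, the intersection has measure at most $V_{t'}V_{\bar t}=O(We^{-\Gamma^2/2})$.

So (6) holds with $\eta=O(1/\omega)$, and (11) follows. We conclude as in Theorem 2. □

Without any uncertainty, each string can be read by a pair of opposing objectives.

**Theorem 4.** *For every fixed $m\ge4$,* HVI *is greedy-hard.*

*Proof.* Appending coordinates equal to 1 to all vectors preserves HVI, so let $m=4$. Define

$$\mathbf y(p)=\big(2+x_1(p),\ 2-x_1(p),\ 2+x_2(p),\ 2-x_2(p)\big).$$

For each key $\kappa$ of each layer $t$, let $\hat x_1,\hat x_2$ be the numbers obtained by padding its two prefixes with zeros. Create the corner

$$\mathbf c^{(t,\kappa)}=\big(2+\hat x_1-h_t,\ 2-\hat x_1-h_t,\ 2+\hat x_2-h_{\bar t},\ 2-\hat x_2-h_{\bar t}\big).$$

Apply Lemma 3 to these $Lq$ corners with $H=3$. All candidates lie in $(0,3)^4$.

We have $\mathbf y(p)>\mathbf c^{(t,\kappa)}$ exactly when $|x_1(p)-\hat x_1|<h_t$ and $|x_2(p)-\hat x_2|<h_{\bar t}$. By (7), this is equivalent to $\kappa_t(p)=\kappa$. Hence $F(S)$ is exactly the volume of the union, over $t$ and $p\in S$, of

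$$E_{t,p}=\{\mathbf c^{(t,\kappa_t(p))}<\mathbf w\le\mathbf y(p)\}.$$

The sides of this box are $h_t,h_t,h_{\bar t},h_{\bar t}$, each up to a factor $1\pm1/\omega$. Put $W=(h_th_{\bar t})^2$, which does not depend on $t$.

Two boxes with the same layer and key share their lower corner, so their intersection has volume $(1\pm O(1/\omega))W$. Two boxes with the same layer and different keys are disjoint, since a common point would place each candidate above the other's corner. For layers $t<t'$, the intersection has volume at most $(2h_{t'})^2(2h_{\bar t})^2\le16W/\Lambda^2$.

Lemma 4 again gives (11), and Corollary 1 applies. □

The dimension in Theorem 4 is best possible. This follows from the PTAS of Chaplick et al. (2018) for choosing $q$ of given half-spaces in $\mathbb R^3$ to cover as many given points as possible.

**Proposition 1.** *For $m\le3$, batch selection for* HVI *has a PTAS.*

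*Proof.* By padding, assume $m=3$. Discard vectors with a nonpositive coordinate. The coordinates of $\mathbf 0$, $A$ and the candidates define a grid of polynomial size. Keep the grid boxes whose interiors lie in $\Psi(A)$ and below some candidate. If there are none, then $F=0$. Otherwise, let $K$ be their number and $V$ their largest volume, so that $\mathrm{OPT}\ge V$.

Round each volume down to a multiple of $\epsilon V/K$. This changes every $F(S)$ by at most $\epsilon\,\mathrm{OPT}$. Represent a box whose upper corner has coordinate ranks $(i_1,i_2,i_3)$ by the corresponding number of points close to $(4^{i_1},4^{i_2},4^{i_3})$. Represent a candidate with ranks $(k_1,k_2,k_3)$ by the half-space $\sum_j4^{-k_j}w_j\le7/2$.

The sum $\sum_j4^{i_j-k_j}$ is at most 3 if the candidate dominates the box, and at least 4 otherwise. The rounded problem is therefore a polynomial-size instance of maximum coverage by half-spaces in $\mathbb R^3$. □

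**Corollary 2.** *Assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$ and fix $m$. The supremum of the constant ratios achievable in polynomial time for* HVI *batch selection is $1$ if $m\le3$, and $1-1/e$ if $m\ge4$.*

*Proof.* For fixed $m$, HVI can be evaluated in polynomial time, so greedy selection runs in polynomial time. Combine its guarantee with Theorem 4 and Proposition 1. □

We close this section with two observations.

- With three objectives, HVI has a PTAS while qEHVI is greedy-hard. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time transformation can replace the candidates and the front by deterministic vectors in $\mathbb R^3$ whose HVI equals the qEHVI of every batch. In this sense, the single-point identity of Deng et al. (2025) has no batch analogue.
- These are worst-case results. The constant $L$ grows very quickly as $\epsilon$ decreases. The Gaussian instances lie far in the tails, and the baseline in Theorem 3 has large variances. The theorems do not say that greedy batches are poor on typical posteriors.

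## Conclusion

We have shown that the ratio $1-1/e$ for selecting a batch from a finite set cannot be improved in polynomial time, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, once there are two objectives for qNEHVI, three for qEHVI, or four for HVI. A small number of objectives therefore does not suffice for a better guarantee. For qEHVI, neither do independent objectives, smooth kernels and a front of constant size.

Three questions remain. The first is the best ratio for noiseless qEHVI with two objectives. The second is whether Theorem 1 can be derandomized, which would weaken the assumption to $\mathbf P\ne\mathbf{NP}$. The third is which checkable properties of a posterior and a front permit better guarantees.
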